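# Worst-Case Admissibility of Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian prediction with a Gaussian process prior has a worst-case regret guarantee, under the log loss, against each function in the reproducing kernel Hilbert space. We ask whether another strategy can have smaller worst-case regret against *all* of these functions at once, and we characterize the smooth additive noise models for which this never happens. They are exactly the models in which the Bayesian strategy is always minimax for some penalized regret. For log-concave noise, the condition is that the curvature of the negative log likelihood is itself log-concave. Laplace, logistic, Huber and Student-t regression can never be improved in this way, while skew-normal, hyperbolic and contaminated Gaussian regression can. For strongly log-concave noise with bounded curvature, we also find the best uniform improvement to first order. For Matérn-type kernels on a grid, it is an explicit constant fraction of the log-determinant regret term.

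## 1 Introduction

Consider a learner who predicts real labels $y_1,\dots,y_T$ at inputs $x_1,\dots,x_T$. The learner announces a density for each label in turn and pays the log loss. The labels are arbitrary. Performance is compared with that of *experts*: the expert $f$ predicts with the density $p(y-f(x))$, where $p=e^{-V}$ is a fixed noise density. The Bayesian strategy averages these predictions, starting from a Gaussian process (GP) prior.

Kakade, Seeger and Foster [2005] showed that if $V''\le c$, then the regret of this strategy against any $f$ in the reproducing kernel Hilbert space $\mathcal H$ is at most
$$\tfrac12\|f\|_K^2+\tfrac12\log|I+cK|,$$
where $K$ is the kernel matrix. For Gaussian noise, the Bayesian loss *equals* the minimum over $f$ of the expert's loss plus this bound. The Bayesian strategy is then a *normalized maximum a posteriori* (NMAP) density, so it is minimax for a penalized regret. They remark that the equality is lost for other likelihoods.

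This failure could be the fault of the penalty or of the strategy. To separate the two, we record the exact worst-case regret against each expert. We call a strategy *admissible* if no other strategy lowers some of these numbers without raising any. Bayes rules are admissible for expected loss under very general conditions, but that theory does not apply to worst-case regret. For which noise models is GP prediction admissible?

Our first result answers this for every twice continuously differentiable $V$ with monotone tails. Admissibility for all kernels and horizons is equivalent to a convexity property of the scalar function $V$. When $V$ is convex, this property says that $V''$ is log-concave. Whenever the property holds, the Gaussian equality and the minimax statement survive with a different penalty, for every prior.

Our second result measures the failure. Suppose $V''$ is Lipschitz and bounded away from zero and infinity, with $c=\sup V''$ and Fisher information $J$. On sufficiently dense designs, the regret against every expert can be lowered by
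$$\tfrac12\log|I+cK|-\tfrac12\log|I+JK|$$
to first order, and by no more.

The closest earlier results concern exponential families. Gribonval [2011] showed that under Gaussian noise the posterior mean for any prior is a MAP estimate for another prior. Gribonval and Nikolova [2021] extended this to exponential families and to a single observation with log-concave noise. They keep a quadratic data term, whereas here the data term must be the negative log likelihood itself. Bartlett et al. [2013] determined when Bayesian prediction is exactly minimax in one-parameter exponential families. Outside exponential families, Takeuchi and Barron [2024] show that parametric Bayes mixtures fail to be asymptotically minimax, because observed and Fisher information differ. That difference does not decide admissibility: logistic and Student-t noise both have $c>J$, and both are admissible.

Comparing regret expert by expert follows Koolen [2013]. Our convexity property is known in optimal transport as *nonnegative cross-curvature* of the cost $V(y-u)$. Kim and McCann [2012] showed that it is preserved by products, and Figalli, Kim and McCann [2011] related it to convexity of the set of transport potentials. We use a midpoint version of the derivative-free definition of Léger, Todeschi and Vialard [2024]. The sufficiency proof below combines their ideas with Jensen's inequality. Most of the work lies in showing that Gaussian priors alone force the property, and in computing the improvement.

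Section 2 sets up the comparison, Section 3 characterizes the admissible noise models, and Section 4 computes the improvement.

## 2 Regret Profiles of Bayesian Strategies

Throughout, $V:\mathbb R\to\mathbb R$ is continuous, $p=e^{-V}$ is a probability density, and $V$ is monotone on $(-\infty,-B]$ and on $[B,\infty)$ for some $B$. Thus $V$ is bounded below and tends to infinity in both directions. For vectors we write $V(z)=\sum_tV(z_t)$. For both scalars and vectors we put
$$\Delta_z(h)=V(z+h)-V(z).$$

Fix the inputs and assume that $K$ is nonsingular. Every $u\in\mathbb R^T$ is then the vector of values of some $f\in\mathcal H$, so we identify experts with vectors $u$. A strategy is a density $P$ on $\mathbb R^T$. As in the minimax analysis of Kakade, Seeger and Foster, a competing strategy may know the inputs in advance.

The Bayesian strategy for a prior $\pi$ on the latent values, and its cumulative loss, are
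$$P_\pi(y)=\int e^{-V(y-\theta)}\,\pi(d\theta),\qquad F=-\log P_\pi .$$
The GP prior is $\pi=\mathcal N(0,K)$. If $Z=y-\theta$ is the residual under the posterior given $y$, then
$$F(y+h)-F(y)=-\log \mathbb E\,e^{-\Delta_Z(h)}.\tag{1}$$

The *regret profile* of a strategy $P$ is
$$r_P(u)=\sup_y\{-\log P(y)-V(y-u)\}\in[0,\infty].$$
We say $P$ is *admissible* if there is no $P'$ with $r_{P'}\le r_P$ everywhere and strict inequality somewhere. Define the *envelope* and the *margin* of $P$ by
$$M_P(y)=\sup_u e^{-V(y-u)-r_P(u)}\le P(y),\qquad \Gamma=-\log\int M_P\ \ge 0 .$$
When finite, the margin is the largest uniform improvement on $P$. Indeed, the density $e^\Gamma M_P$ has profile at most $r_P-\Gamma$. Conversely, $r_{P'}\le r_P-\gamma$ forces $P'\ge e^\gamma M_P$, so $\gamma\le\Gamma$. This is the normalization argument of Shtarkov [1987].

We will repeatedly pass to limits using the following fact.

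**Lemma 2.1:** *Let $g_k\to g$ pointwise on $\mathbb R^T$. Suppose that for each coordinate vector $e_t$, we have $g(he_t)>0$ for some $h>0$ and for some $h<0$. If $g_k\le\Delta_{z^k}+\varepsilon_k$ with $\varepsilon_k\to0$, then the $z^k$ are bounded, and $g\le\Delta_z$ for some $z$.*

**Proof:** Fix $h<0$ with $g(he_t)>0$. For large $k$ we have $V(z^k_t+h)>V(z^k_t)$, so $z_t^k\le B+|h|$. A positive $h$ gives a lower bound in the same way. Take $z$ to be a limit point. $\square$

**Lemma 2.2:** *For any prior $\pi$, the following are equivalent.*

*(a) $P_\pi$ is admissible.*

*(b) $\Gamma=0$.*

*(c) For every $y$ there is a* contact residual *$z$, meaning that*
$$F(y+h)-F(y)\le\Delta_z(h)\quad\text{for all }h\in\mathbb R^T.\tag{2}$$

*(d) For some penalty $\rho:\mathbb R^T\to(-\infty,\infty]$, we have $F(y)=\min_u\{V(y-u)+\rho(u)\}$ for all $y$.*

*The set of priors with these properties is closed under weak convergence.*

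**Proof:** Write $P=P_\pi$ and $r=r_P$. If $0<\Gamma<\infty$, then $e^\Gamma M_P$ improves on $P$. If $\Gamma=\infty$, then $r\equiv\infty$ and any single expert improves on $P$. So (a) implies (b).

Under (b), $M_P=P$ almost everywhere. Given $y$, choose $y^k\to y$ and $u^k$ with $V(y^k-u^k)+r(u^k)\le F(y^k)+1/k$. Then $F(y^k+h)-F(y^k)\le\Delta_{y^k-u^k}(h)+1/k$ for all $h$. By dominated convergence, $F$ is continuous and tends to infinity along coordinate lines. Lemma 2.1 now gives (c).

Inequality (2) says that $F(y)=V(z)+r(y-z)$, so (c) implies (d) with $\rho=r$.

Under (d) we have $r\le\rho$, and hence $M_P=P$. If $r_{P'}\le r$, then $P'\ge M_P=P$, so $P'=P$ almost everywhere. Continuity of $P$ and $V$ gives $r_{P'}\ge r$. This proves (a).

Finally, weak convergence of priors gives pointwise convergence of $F$, so (c) passes to the limit by Lemma 2.1. $\square$

## 3 Admissible Noise Models

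We state the characterization, discuss examples, and then give the proof. The relevant condition on the noise is:

> **(C)** For all $z_0,z_1\in\mathbb R$ there is a $z\in\mathbb R$ such that $\Delta_z(h)\ge\frac12\Delta_{z_0}(h)+\frac12\Delta_{z_1}(h)$ for every $h\in\mathbb R$.

**Theorem 3.1:** *Let $V$ be twice continuously differentiable. The following are equivalent.*

*(i) The GP strategy is admissible for every $T$ and every positive definite $K$.*

*(ii) The Bayesian strategy is admissible for every $T$ and every prior.*

*(iii) Condition (C) holds.*

*If $V$ is convex, these are also equivalent to:*

*(iv) The function $V''$ is log-concave.*

*The implication from (iii) to (ii) needs no differentiability. The implication from (iv) to (iii) needs only that $V'$ is locally absolutely continuous.*

**Corollary 3.2:** *Under (C), let $r$ be the profile of any Bayesian strategy $P_\pi$. For all label sequences,*
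$$-\log P_\pi(y)=\min_u\{V(y-u)+r(u)\}.$$
*Moreover, $q\propto e^{-r}$ is a proper prior and $P_\pi$ is its NMAP density. Hence $P_\pi$ is minimax for the regret penalized by $-\log q$.*

**Proof:** The identity follows from Theorem 3.1 and Lemma 2.2. It says that $P_\pi(y)$ is proportional to $\max_u e^{-V(y-u)}q(u)$, which defines the NMAP density. Taking $y=u$ in the definition of $r$ gives $e^{-r(u)}\le P_\pi(u)/p(0)^T$, so $e^{-r}$ has finite mass. (If that mass is zero, as it can be for a point prior, read $q$ as the unnormalized weight $e^{-r}$.) Minimaxity follows from $\Gamma=0$. $\square$

As in the Gaussian case, this minimax strategy can be run without knowing future inputs.

### 3.1 Interpretation

The bound of Kakade, Seeger and Foster depends on the height of the curvature $V''$. For log-concave noise, Theorem 3.1 says that admissibility depends on its shape.

**Admissible models.** The curvature is constant for Gaussian noise and exponential for Gumbel noise. It is a rescaled $\operatorname{sech}^2$ for logistic noise and the indicator of an interval for Huber noise. All four satisfy (iv).

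If $V-V(0)$ is subadditive, then $\Delta_z\le\Delta_0$ for all $z$, so (C) holds. This covers symmetric and asymmetric Laplace noise.

Student-t noise is not log-concave, but it also satisfies (C). After scaling, $V(z)=A\log(1+z^2)+\text{const}$. With $z=\tan(\phi/2)$,
$$e^{\Delta_z(h)/A}=1+h\sin\phi+\tfrac12h^2(1+\cos\phi).$$
Given $\phi_0$ and $\phi_1$, take $\phi\in[-\pi/2,\pi/2]$ whose sine is the average of their sines. Its cosine is at least the average of their cosines. The arithmetic-geometric mean inequality now gives (C).

**Inadmissible models.** Hyperbolic noise has $V''=(1+z^2)^{-3/2}$, which violates (iv). A log-concave function on $\mathbb R$ that is bounded away from zero is constant. So (iv) also fails for every smooth, strongly log-concave, non-Gaussian noise, such as the skew-normal.

For a mixture of two centered Gaussians with different variances, $V(z)=z^2/(2\sigma^2)+g(z)$, where $g$ is nonconstant and has a common finite limit at $\pm\infty$. Letting $h\to\pm\infty$ in (C) forces $z=(z_0+z_1)/2$, and then forces $g$ to be midpoint convex. This is impossible.

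For $p(z)\propto e^{-|z|^\nu}$, the GP strategy is always admissible **if and only if $\nu\le1$ or $\nu=2$**. The remarks above cover all cases except $1<\nu<2$, which is treated at the end of Section 3.3.

**Scope.** Profiles and margins add over independent blocks. If one kernel matrix has positive margin, then block-diagonal copies of it have margin growing at least linearly in $T$. Note also that admissibility refers to all of $\mathcal H$. The expert attaining the minimum in Corollary 3.2 may have large norm, and we do not claim that the Bayesian strategy is minimax over a ball.

### 3.2 Sufficiency

Write $\psi=V'$ when it exists. Clearly (ii) implies (i).

**Proof that (iii) implies (ii):** By induction, any average of $2^k$ functions $\Delta_{z_i}$ lies below a single $\Delta_z$. By Lemma 2.1, so does any finite convex combination. For a finitely supported prior, (1) and Jensen's inequality therefore give
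$$F(y+h)-F(y)\le\sum_t\mathbb E\,\Delta_{Z_t}(h_t)\le\sum_t\Delta_{z_t}(h_t),$$
with $z_t$ independent of $h$. This is (2). Every prior is a weak limit of finitely supported priors, so Lemma 2.2 completes the proof. $\square$

**Proof that (iv) implies (iii):** Let $\mathcal I$ be the interior of the support of $V''$. Fix $h$, and regard $\Delta_z(h)$, for $z\in\mathcal I$, as a function of $s=\psi(z)$. Its derivative is
$$\frac{\psi(z+h)-\psi(z)}{V''(z)}=\int_0^h\frac{V''(z+\tau)}{V''(z)}\,d\tau .$$
By log-concavity, the integrand is nonincreasing in $z$ for $\tau>0$ and nondecreasing for $\tau<0$. So $\Delta_z(h)$ is concave in $s$ for either sign of $h$. For $z_0,z_1$ in the closure of $\mathcal I$, condition (C) follows by choosing $z$ there with $\psi(z)=\frac12(\psi(z_0)+\psi(z_1))$.

To the right of $\mathcal I$, the function $\psi$ is at its maximum, so $\partial_z\Delta_z(h)=\psi(z+h)-\psi(z)\le0$. Moving such a point to the right endpoint of $\mathcal I$ can only increase $\Delta_z$. The left side is symmetric. $\square$

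### 3.3 Necessity for Log-Concave Noise

Assume (i). By the last statement of Lemma 2.2, contact residuals also exist for singular $K$.

**Proof that (i) implies (iv) for convex $V$:** Take $T=2$, a common latent value $\theta\sim\mathcal N(0,k)$, and labels $y=(a,a)$. The common residual $Z=a-\theta$ has posterior density proportional to $p(z)^2\,\mathcal N(z|a,k)$. Since $p$ is unimodal, $p'=-\psi p$ is integrable. So $\partial_1F(y)=\partial_2F(y)=\mathbb E\,\psi(Z)$.

As $k\to0$, uniformly for $a$ in a compact set, the density of $Z$ is $O(k^{-1/2})$, and
$$\mathbb E\big[1+|\psi(Z)|\,;\ |Z-a|>\delta\big]=o(k)\quad\text{for each }\delta>0.\tag{3}$$
In particular, $\mathbb E\,\psi(Z)\to\psi(a)$.

Let $S$ be the interior of the range of $\psi$, and fix $s_0\in S$. For small $k$, the intermediate value theorem gives $a=a_k$, in a fixed compact set, with $\mathbb E\,\psi(Z)=s_0$. Let $(z_1,z_2)$ be a contact residual. Differentiating (2) at $h=0$ gives $\psi(z_1)=\psi(z_2)=s_0$.

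Now move the two labels in opposite directions. Put $X_h=\Delta_Z(h)+\Delta_Z(-h)\ge0$. By (1) and (2),
$$\mathbb E[1-e^{-X_h}]\le-\log\mathbb E\,e^{-X_h}\le\Delta_{z_1}(h)+\Delta_{z_2}(-h).$$
Divide by $h^2$ and let $h\to0$. Fatou's lemma gives
$$\mathbb E\,V''(Z)\le\tfrac12\big(V''(z_1)+V''(z_2)\big).$$
The left side is positive. Hence $V''>0$ at one of the $z_i$, and that point is the only solution of $\psi=s_0$.

It follows that $\kappa=V''\circ\psi^{-1}$ is well defined, positive and continuous on $S$, and
$$\mathbb E\,V''(Z)\le\kappa(s_0).\tag{4}$$
Outside $\psi^{-1}(S)$ the function $\psi$ is at an extremum, so $V''=0$ there.

Suppose $\kappa$ is not concave. Subtracting a chord and a small parabola, and taking an interior minimizer, we find $s_0\in S$, $b\in\mathbb R$ and $\eta>0$ with
$$\kappa(s)\ge\kappa(s_0)+b(s-s_0)+\eta(s-s_0)^2\quad\text{near }s_0 .$$
Let $z_0=\psi^{-1}(s_0)$, so that $a_k\to z_0$. Using (3), $V''\ge0$ and $\mathbb E\,\psi(Z)=s_0$, we get for a small fixed $\delta$
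$$\mathbb E\,V''(Z)\ge\kappa(s_0)+\eta\,\mathbb E\big[(\psi(Z)-s_0)^2\,;\ |Z-z_0|\le\delta\big]-o(k).$$
The last expectation is at least a positive multiple of $k$, because $V''(z_0)>0$ and the density of $Z$ is $O(k^{-1/2})$. This contradicts (4), so $\kappa$ is concave.

On $\psi^{-1}(S)$, the right derivative of $\log V''$ is $\kappa'_+(\psi(z))$, which is nonincreasing. This proves (iv). $\square$

For $V=|z|^\nu+\text{const}$ with $1<\nu<2$, the derivation of (4) is unchanged at any $s_0>0$, since Fatou's lemma needs $V''$ only almost everywhere. There $\kappa(s)\propto s^{(\nu-2)/(\nu-1)}$ has positive second derivative, so the same contradiction shows that (i) fails.

### 3.4 Necessity for Other Noise Models

When $V$ is not convex, a local argument no longer suffices. We use the nonconvexity to produce, from a Gaussian prior, a posterior concentrated on two points.

**Proof that (i) implies (iii) for nonconvex $V$:**

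*Step 1: two wells.* For small $\beta>0$, the function $V(w)+\beta w^2/2$ is nonconvex and superlinear. It therefore has a supporting line that touches it at two or more points. Equivalently, for some $a$,
$$U(w)=V(w)+\tfrac\beta2(w-a)^2$$
has at least two global minimizers.

Three minimizers would determine a two-dimensional face of the convex hull of the curve $(w,w^2,V(w))$, and this face determines $\beta$. A convex set in $\mathbb R^3$ has only countably many such faces. We may therefore choose $\beta$ so that there are exactly two minimizers $w_0<w_1$. The scores $s_i=\psi(w_i)=-\beta(w_i-a)$ are distinct. Put $\bar s=\frac12(s_0+s_1)$.

*Step 2: the design.* Fix $z_0,z_1$. Let $\zeta$ be the affine function with $\zeta(w_i)=z_i$, and let $\gamma$ be its slope. Take $\theta\sim\mathcal N(0,1/(N\beta))$ and $T=N+1$ inputs.

The $N$ *anchor* inputs have latent value $\theta$ and a common label $a_N$. Write $w=a_N-\theta$ for their residual. One *probe* input has latent value $\gamma\theta$, and its label is chosen so that its residual is $\zeta(w)$. The posterior density of $w$ is proportional to
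$$p(\zeta(w))\exp\Big(-N\big[V(w)+\tfrac\beta2(w-a_N)^2\big]\Big).$$

If $a_N$ is held at a value above $a$, the minimizers of the bracket lie in $[w_1,\infty)$. So the posterior mass to the right of $\frac12(w_0+w_1)$ tends to one. If $a_N$ is held below $a$, this mass tends to zero. By continuity, we can choose $a_N\to a$ so that the mass is exactly $\frac12$.

Outside fixed neighborhoods of $w_0$ and $w_1$, there is an $\eta>0$ such that for large $N$
$$(N-1)V(w)+\tfrac{N\beta}2(w-a_N)^2\ge N\big(\min U+\eta(1+w^2)\big).$$
The normalizing constant is at least $e^{-N(\min U+o(1))}$. Hence the posterior converges to $\frac12(\delta_{w_0}+\delta_{w_1})$. Moreover, posterior expectations converge for integrands that converge locally uniformly to a continuous function and are bounded by $Ce^{C|w|}/[p(w)p(\zeta(w))]$. All the integrands below are of this kind.

*Step 3: moving the labels.* Increase the probe label by $h$ and every anchor label by $b/N$. Shifting the integration variable by $b/N$ shows that $F$ changes by
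$$\Phi_N(h,b)=-\log\mathbb E\exp\Big(\beta b(w-a_N)-\frac{\beta b^2}{2N}-\Delta_{\zeta(w)}\big(h-\tfrac{\gamma b}{N}\big)\Big).$$
By Step 2,
$$\Phi_N(h,b)\to-\log\Big(\tfrac12\sum_{i=0,1}e^{-bs_i-\Delta_{z_i}(h)}\Big).$$
Since $s_0\ne s_1$, there is a $b=b(h)$ that makes the two exponents equal. With this choice,
$$\Phi_N(h,b(h))\to b(h)\,\bar s+\tfrac12\Delta_{z_0}(h)+\tfrac12\Delta_{z_1}(h).\tag{5}$$

*Step 4: the contact residual.* Let $(\omega_0,\dots,\omega_N)$ be a contact residual at the original labels, with $\omega_0$ belonging to the probe.

Changing one anchor label by $h$ changes $F$ by the same amount for every anchor, and this amount tends to $-\log\frac12\sum_ie^{-\Delta_{w_i}(h)}$. For the probe, the limit has $z_i$ in place of $w_i$. Both limits are positive for large $|h|$. As in Lemma 2.1, the $\omega_j$ are therefore bounded uniformly in $j$ and $N$.

Differentiating (2) at zero along the line $h=\gamma b/N$ gives
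$$\frac\gamma N\psi(\omega_0)+\frac1N\sum_{j=1}^N\psi(\omega_j)=-\beta\,\mathbb E(w-a_N)\to\bar s .$$
Since $\psi$ is uniformly continuous on bounded sets, $\sum_{j\ge1}\Delta_{\omega_j}(b/N)\to b\bar s$ for each $b$.

Finally, (2) gives
$$\Phi_N(h,b(h))-\sum_{j\ge1}\Delta_{\omega_j}\big(b(h)/N\big)\le\Delta_{\omega_0}(h).$$
By (5), the left side converges pointwise to $\frac12(\Delta_{z_0}+\Delta_{z_1})$. Lemma 2.1 yields (C). $\square$

This completes the proof of Theorem 3.1.

## 4 The Margin and the Minimax Regret

We now compute how much can be gained in a class of inadmissible models. In this section $V''$ is Lipschitz and
$$0<\alpha\le V''\le c=\sup V''<\infty .$$
Let $J=\int V''p$ be the Fisher information. We have $J<c$ unless the noise is Gaussian.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. Define the leverages and the degrees of freedom by
$$v_t=\big[K(I+K)^{-1}\big]_{tt},\qquad d=\sum_tv_t .$$

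**Theorem 4.1:** *Consider positive definite kernel matrices with $T\to\infty$. Suppose that $\max_tv_t=O(d/T)$, and that $\lambda_{\lceil\varepsilon T\rceil}=o(d/T)$ for each $\varepsilon\in(0,1)$. Then the margin of the GP strategy is*
$$\Gamma=\tfrac12\log|I+cK|-\tfrac12\log|I+JK|+o(d).$$
*For non-Gaussian noise, the difference of the two log determinants is of order $d$.*

**Example 4.2:** Take equally spaced inputs on the circle, and a stationary kernel with positive Fourier coefficients asymptotic to $A|j|^{-\mu}$, where $\mu>1$. The periodic Ornstein-Uhlenbeck kernel has $\mu=2$.

All leverages are equal by symmetry. The eigenvalues are $T$ times the Fourier coefficients, up to aliasing errors of order $T^{1-\mu}$. So $d\asymp T^{1/\mu}$ and $\lambda_{\lceil\varepsilon T\rceil}\asymp T^{1-\mu}$. The hypotheses hold because $\mu+1/\mu>2$. Since $\log|I+cK|$ is asymptotic to a constant times $(cT)^{1/\mu}$,
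$$\Gamma=\Big(1-(J/c)^{1/\mu}+o(1)\Big)\cdot\tfrac12\log|I+cK| .$$

### 4.1 Two Approximations

Below, $C$ denotes constants that depend only on $V$, and $\psi$ and $V''$ act on vectors coordinatewise. For $D\in[\alpha,c]^T$, regarded as a diagonal matrix, put $\ell(D)=\frac12\log|I+KD|$. With $\Sigma_D=(K^{-1}+D)^{-1}$,
$$\frac{\partial\ell}{\partial D_t}=\tfrac12(\Sigma_D)_{tt}\in[v_t/C,\ Cv_t],\qquad\frac{\partial^2\ell}{\partial D_t^2}=-\tfrac12(\Sigma_D)_{tt}^2 .\tag{6}$$
This already gives the last claim of Theorem 4.1.

Let $\mathcal E=\sum_tv_t^{3/2}$, so that $\sum_tv_t^2\le\mathcal E$. Define the penalized loss
$$G_K(y)=\min_u\{V(y-u)+\tfrac12u^{\mathsf T}K^{-1}u\},$$
with minimizer $\hat u$. The next two lemmas hold for every positive definite $K$.

**Lemma 4.3:** *For all $y$, $\ \big|F(y)-G_K(y)-\ell(V''(y-\hat u))\big|\le C\mathcal E$.*

**Proof:** The posterior is proportional to $e^{-H}$, where $H(\theta)=V(y-\theta)+\frac12\theta^{\mathsf T}K^{-1}\theta$ has Hessian at least $K^{-1}+\alpha I$. Let $m$ be its mean.

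We use the moment inequality of Brascamp and Lieb [1976, Theorem 5.1]: reweighting a Gaussian by a log-concave function cannot increase any central absolute moment, of order at least one, of a linear functional. It gives the first bound in
$$\mathbb E|\theta_t-m_t|^k\le Cv_t^{k/2}\quad(k=1,2,3),\qquad\|m-\hat u\|^2\le C\sum_tv_t^2 .\tag{7}$$
For the second, $\mathbb E\,\nabla H=0$ gives $\nabla H(m)=\mathbb E\,\psi(y-\theta)-\psi(y-m)$. Its $t$-th entry is at most $Cv_t$ in absolute value, and $\alpha\|m-\hat u\|\le\|\nabla H(m)\|$.

Let $D=V''(y-\hat u)$, and let $R$ be the remainder in the second-order expansion of $H$ at $\hat u$. Then
$$|R|\le C\sum_t\min\big(|\theta_t-\hat u_t|^2,\ |\theta_t-\hat u_t|^3\big).$$
With $Q=\mathcal N(\hat u,\Sigma_D)$, a Gaussian integral gives
$$F-G_K-\ell(D)=-\log\mathbb E_Q\,e^{-R}=\log\mathbb E_{\rm post}\,e^{R}.$$
By Jensen's inequality, this lies between $\mathbb E_{\rm post}R$ and $\mathbb E_QR$. We have $\mathbb E_Q|R|\le C\mathcal E$ by (6). The same bound for $\mathbb E_{\rm post}|R|$ follows from (7) and $\min(|a+b|^2,|a+b|^3)\le8(|a|^3+b^2)$. $\square$

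The second tool evaluates the minimax penalized regret. It is a kernel counterpart of the formula of Rissanen [1996]. Its upper bound combines the variational method of Kakade and Ng [2004] with a curvature tilt in the spirit of Takeuchi and Barron [2024].

**Lemma 4.4:** *$\big|\log\int e^{-G_K}-\ell(J)\big|\le C\mathcal E$.*

**Proof:** For the upper bound, let $\sigma_t^2=(\Sigma_J)_{tt}$ and $\tilde V_t=V-\frac12\sigma_t^2V''-C\sigma_t^3$. For large enough $C$, Taylor's theorem shows that smoothing $\tilde V_t$ by $\mathcal N(0,\sigma_t^2)$ gives a function at most $V$. Also, with a larger constant, $\int e^{-\tilde V_t}\le\exp(\frac12J\sigma_t^2+C\sigma_t^3)$.

The relative entropy of $\mathcal N(\hat u,\Sigma_J)$ with respect to the prior is
$$\tfrac12\hat u^{\mathsf T}K^{-1}\hat u+\ell(J)-\tfrac J2\sum_t\sigma_t^2 .$$
The Gibbs variational inequality therefore gives
$$e^{-G_K(y)}\le\exp\Big(\ell(J)-\tfrac J2\sum_t\sigma_t^2\Big)\int e^{-\sum_t\tilde V_t(y_t-\theta_t)}\,\pi(d\theta).$$
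Integrating over $y$ proves the upper bound.

For the lower bound, draw $\theta$ from the prior and put $y=\theta+\xi$, with independent $\xi_t\sim p$. Jensen's inequality gives $\log\int e^{-G_K}\ge\mathbb E[F(y)-G_K(y)]$. By Lemma 4.3 and (6), this is at least
$$\mathbb E\,\ell(V''(\xi))-C\sum_tv_t\,\mathbb E|\theta_t-\hat u_t|-C\mathcal E .$$
The sum is at most $C\mathcal E$, by (7) and the Cauchy-Schwarz inequality. Now replace the independent entries $V''(\xi_t)$ by their mean $J$, one at a time. By (6), the $t$-th replacement changes the expectation by at most $Cv_t^2$. $\square$

### 4.2 Proof of Theorem 4.1

The hypotheses give $d\le\varepsilon T+o(d)$ for every $\varepsilon$. So $d=o(T)$, $\max_tv_t\to0$ and $\mathcal E=o(d)$. Write $r$ and $M$ for the profile and envelope of the GP strategy.

*Upper bound.* Lemma 4.3 gives $r(u)\le\frac12u^{\mathsf T}K^{-1}u+\ell(c)+C\mathcal E$. Hence $M\ge e^{-G_K-\ell(c)-C\mathcal E}$. By Lemma 4.4, $\Gamma\le\ell(c)-\ell(J)+o(d)$.

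*A lower bound on the profile.* For the converse we must control every expert, however large its norm. Let $V^*$ be the convex conjugate of $V$, which is $1/c$-strongly convex. The function $\kappa=V''\circ\psi^{-1}$ is Lipschitz on all of $\mathbb R$. By duality,
$$G_K(y)=\max_s\{s\cdot y-V^*(s)-\tfrac12s^{\mathsf T}Ks\},\tag{8}$$
with maximizer $\hat s=\psi(y-\hat u)$.

Given $u$ and any $s'\in\mathbb R^T$, choose the labels $y'=u+\psi^{-1}(s')$. Let $\hat s$ be the maximizer for $y'$. Strong concavity in (8) gives
$$G_K(y')\ge V(y'-u)+s'\cdot u-\tfrac12s'^{\mathsf T}Ks'+\tfrac1{2c}\|\hat s-s'\|^2 .$$
By (6), $\ell(\kappa(\hat s))\ge\ell(\kappa(s'))-C\sum_tv_t|\hat s_t-s'_t|$. The quadratic term absorbs this sum at a cost of $C\sum_tv_t^2$. Applying Lemma 4.3 at $y'$, we obtain
$$r(u)\ge s'\cdot u-\tfrac12s'^{\mathsf T}Ks'+\ell(\kappa(s'))-C\mathcal E\quad\text{for all }u,s'.\tag{9}$$

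*Randomizing the scores.* We average (9) over a random $s'$ that has a prescribed mean but has nearly maximal curvature in most coordinates. The construction is a vertex-rounding argument, as in Beck and Fiala [1981].

Fix $\varepsilon\in(0,1)$ and a number $s_*$ with $\kappa(s_*)\ge c-\varepsilon$. Put $n=\lfloor\varepsilon T\rfloor$. Given $s\in\mathbb R^T$, associate to each $w\in[0,1/\varepsilon]^T$ the vector with entries
$$s'_t=s_*+w_t(s_t-s_*).$$
Consider the polytope of those $w$ for which $s'-s$ is orthogonal to the leading $n$ eigenvectors of $K$. It contains $(1,\dots,1)$, so there is a random vertex $w$ with this mean. Then $\mathbb E\,s'=s$.

A vertex has at most $n$ coordinates outside $\{0,1/\varepsilon\}$, and $\Pr(w_t=1/\varepsilon)\le\varepsilon$. Therefore
$$\mathbb E\sum_{t:\,w_t\ne0}v_t\le\varepsilon d+n\max_tv_t .$$
Since $s'_t=s_*$ whenever $w_t=0$, it follows from (6) that
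$$\mathbb E\,\ell(\kappa(s'))\ge\ell(c)-C'\varepsilon d,$$
where $C'$ does not depend on $\varepsilon$, $s$ or $T$.

Next, $\operatorname{Var}w_t\le1/\varepsilon$. With $\eta=2\lambda_{n+1}/\varepsilon$, the orthogonality constraint gives
$$\mathbb E\,s'^{\mathsf T}Ks'\le s^{\mathsf T}Ks+\frac{\lambda_{n+1}}\varepsilon\sum_t(s_t-s_*)^2\le s^{\mathsf T}(K+\eta I)s+\eta Ts_*^2 .$$
For fixed $\varepsilon$, we have $\eta T=o(d)$.

*Conclusion.* Average (9), add the inequality $V(y-u)\ge s\cdot(y-u)-V^*(s)$, and maximize over $s$ using (8). Uniformly in $y$ and $u$,
$$V(y-u)+r(u)\ge G_{K+\eta I}(y)+\ell(c)-C'\varepsilon d-o(d).$$
The right side is therefore a lower bound on $-\log M(y)$.

Replacing $K$ by $K+\eta I$ increases $\ell(J)$ by at most $J\eta T/2=o(d)$. It increases each $v_t$ by at most $\eta$, so $\mathcal E$ remains $o(d)$. Lemma 4.4, applied to $K+\eta I$, now gives
$$\Gamma\ge\ell(c)-\ell(J)-C'\varepsilon d-o(d).$$
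Since $\varepsilon$ was arbitrary, the theorem follows. $\square$
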